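# Elevator dispatching problem: the dimension for arbitrary traffic and the lifted subtour facets in down-peak

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the polytope of the static elevator dispatching problem with idle elevators, no fixed requests and relaxed time windows. Ruokokoski, Ehtamo and Pardalos found its dimension and a family of facets for down-peak traffic with one uncapacitated elevator per request. We determine the dimension and a minimal equality system for arbitrary traffic, loads and capacity. The number of elevators is arbitrary if no two requests share an arrival floor and a direction. Otherwise it must exceed by at least two the number of carloads needed for any one queue. When any four requests fit in a car, the equalities are explicit and the dimension has a closed form. Neither the constant two nor the constant four can be lowered. For uncapacitated down-peak traffic with at least four requests and any number of elevators, we also list all facets that lift the subtour elimination constraint of a set of requests.

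**Keywords** Elevator dispatching problem · Routing · Polyhedral results · Common intervals

**Mathematics Subject Classification** 90B06 · 90C11 · 90C27 · 90C57

## 1 Introduction

This paper aims to extend the polyhedral analysis of the static elevator dispatching problem (EDP) from peak traffic to arbitrary traffic. In the EDP a group of capacitated elevators serves a set of transportation requests, each given by an arrival floor, a destination floor and a load. A car may turn only when it is empty, and passengers board and leave in a prescribed order. These rules create linear relations among the routing variables that do not follow from the degree equations. The relations depend on where the requests lie in the building, which is what makes even the dimension of the polytope difficult to find.

Ruokokoski et al. (2015) gave a mixed integer formulation of the EDP and analyzed one case: $n$ requests travel from distinct floors to the lobby and are served by $n$ symmetrical elevators of unlimited capacity. They proved that the polytope has dimension $(3n^2+n+4)/2$ (their Theorem 5) and that certain lifted subtour elimination inequalities define facets (their Theorem 8). Other traffic patterns were left open. Husgafvel (2016) then analyzed three up-peak patterns, which differ in the number or the capacity of the elevators. Ruokokoski et al. (2016) studied an assignment formulation.

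Several neighboring problems have also been considered. Balas et al. (1995) treated the precedence-constrained asymmetric traveling salesman polytope, and Dumitrescu et al. (2010) found the dimension and facets of the pickup and delivery polytope. Neither model restricts turning. The line-based dial-a-ride problem of Reiter et al. (2024) does restrict it, and they give mixed integer formulations. We know of no earlier determination of the dimension of the EDP polytope for interfloor or mixed traffic.

We retain three assumptions of Ruokokoski et al. (2015): the elevators are idle, no request is fixed, and the time windows are relaxed. Our results are the following.

- Theorem 1 gives the dimension and a minimal equality system for arbitrary floors, directions, loads and capacity. A lower bound on the number of elevators is needed only if some requests share an arrival floor and a direction. With unlimited capacity three elevators always suffice.
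- Theorem 2 characterizes the facets that lift the subtour elimination constraint of a *closed* set of requests, when no two requests share an arrival floor and a direction. In down-peak every set is closed.
- Theorem 3 lists these facets explicitly for uncapacitated down-peak traffic. The list contains the earlier lifted subtour facets, as well as new ones whose coefficients grow with $n$.

For a single elevator, Theorems 2 and 3 require at least four requests.

Section 2 describes the model. Section 3 introduces a family of valid equalities and proves the combinatorial lemmas on which the analysis rests. The three theorems are proved in Sect. 4, and Sect. 5 concludes.

## 2 Formulation of the EDP

### 2.1 Notation and definitions

There are $n\ge2$ requests. Request $i$ has a pickup vertex $i\in P=\{1,\dots,n\}$, a delivery vertex $n+i\in D$ on a different floor, and a load $0<\omega_i\le Q$. Here $Q\le\infty$ is the capacity of each of the $m$ elevators. We identify a request with its pickup vertex, write $r(v)$ for the request of vertex $v$, and put $\sigma(S)=\{n+i\mid i\in S\}$. A *queue* is the set of all requests with a given arrival floor and direction.

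The elevators start from a set $T$ of $g$ origin vertices. Each origin holds at least one elevator, so symmetrical elevators may share an origin. An unused elevator stays at its origin, and the others end at the terminal vertex $0$. Let $V=P\cup D\cup T\cup\{0\}$.

The *service order* $\prec$ is the following linear order on $P\cup D$. The vertices of upward requests come first, by increasing floor. Those of downward requests follow, by decreasing floor. For a given floor and direction, deliveries precede pickups, pickups are ordered by index, and deliveries come in the reverse order of their pickups.

Request $i$ *encloses* request $j$ if $i\prec j\prec n+j\prec n+i$. Two requests *cross* if they can be named $i,j$ so that $i\prec j\prec n+i\prec n+j$.

### 2.2 Routes and the polytope

In this notation the constraints of Ruokokoski et al. (2015) read as follows. A *feasible route* is a path from an origin to $0$ through the vertices of a nonempty set of requests. Each pickup precedes its delivery, the load never exceeds $Q$, and two further conditions hold.

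- **(R1)** Every arc traversed by a loaded car goes forward in $\prec$.
- **(R2)** If the route leaves a floor from pickup $i$ and later picks up a request $j$ of the same queue, then it leaves $i$ with load $Q$, and $j>i$.

Condition (R1) expresses the reversal and service order constraints. Condition (R2) is the boarding constraint. It holds for any route on which the pickups from each queue are consecutive. It is preserved when a route is cut into two at an arc traversed empty.

A *solution* assigns feasible routes to some of the elevators so that each request is served once. Let $A$ be the set of arcs used by at least one solution. We identify a solution with its characteristic vector $x\in\{0,1\}^A$. For vertex sets $U,U'$, let $(U,U')$ be the set of arcs of $A$ from $U$ to $U'$, and let $x(U,U')$ be the sum of their variables.

The EDP polytope $P_{EDP}$ is the convex hull of the pairs $(x,t)$, where $x$ is a solution, $t\in\mathbb R_+^V$, and $t_v\ge t_u+\tau_{uv}$ whenever $x_{uv}=1$. The constants $\tau_{uv}$ are travel times. Let $P^x$ be the convex hull of the solutions.

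For each solution the possible vectors $t$ form a full-dimensional set. Hence $P_{EDP}$ and $P^x$ satisfy the same equations,
$$\dim P_{EDP}=\dim P^x+2n+g+1, \tag{1}$$
and an inequality in $x$ defines a facet of one if and only if it defines a facet of the other. From now on we work with $P^x$.

### 2.3 Sweeps and blocks

The *sweep* of $B\subseteq P$ is the path that visits $B\cup\sigma(B)$ in the order $\prec$. The set $B$ is *admissible* if its sweep respects the capacity. Subsets of admissible sets are admissible. A *block* is a nonempty admissible set whose sweep traverses no arc empty. By (R1), every feasible route is a sequence of sweeps of blocks.

An arc is *inner* if its tail is in $P$ or its head is in $D$. Let $A_1$ be the set of inner arcs of $A$, and let $A_2=A\setminus A_1$. Let $y(B)$ be the characteristic vector of the inner arcs of the sweep of $B$. Inner arcs are always traversed loaded, so the restriction of a solution to $A_1$ is the sum of $y(B)$ over its blocks. For a vector $a$ we abbreviate $a\cdot y(B)$ to $a(B)$.

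## 3 Valid equalities

### 3.1 Common interval equalities

An *interval* is a nonempty subset of $P\cup D$ that is consecutive in $\prec$. Define
$$\mathcal C=\{C\subseteq P\mid C\text{ and }\sigma(C)\text{ are intervals, but }C\cup\sigma(C)\text{ is not}\}.$$
Its members are common intervals of the pickup order and the delivery order, in the sense of Uno and Yagiura (2000).

**Proposition 1** *Every solution satisfies*
$$x(C,V\setminus C)=x(V\setminus\sigma(C),\sigma(C)),\qquad C\in\mathcal C. \tag{2}$$

*Proof* Only inner arcs occur in (2). The sweep of a block that meets $C$ leaves the interval $C$ once and enters the interval $\sigma(C)$ once. Thus both sides count the blocks that meet $C$. □

**Example 1** Let five requests travel from floors $1,2,3,4,5$ to floors $9,7,10,8,6$, respectively. Then $\mathcal C$ consists of $\{1\},\{2\},\{3\},\{4\}$ and $C=\{1,2,3,4\}$. Given the degree equations, (2) for the last set reads $x(C,C)=x(\sigma(C),\sigma(C))$. Unlike the passing equalities of Ruokokoski et al. (2015), it does not match individual arcs.

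### 3.2 Linear relations among sweeps

This subsection concerns only the order $\prec$, and the capacity is ignored. We borrow two notions from string algorithms (Amir et al. 2003; Didier et al. 2007). The set $r(I)$ of requests occurring in an interval $I$ is a *fingerprint*, and $I$ is a *location* of it. The *neighbors* of $I$ are the at most two vertices immediately before and after it. An interval $I$ is *maximal* if no neighbor belongs to a request in $r(I)$. Let $\mathcal F$ consist of all fingerprints and the empty set.

**Lemma 1** *A fingerprint $F\in\mathcal C$ has exactly two maximal locations, $F$ and $\sigma(F)$. Every other fingerprint has exactly one.*

*Proof* Every location of $F$ extends to a maximal one, which is a maximal run of vertices of $F\cup\sigma(F)$. Distinct maximal locations are therefore disjoint and nonadjacent. A request has only two vertices, so there are at most two maximal locations. If there are two, each contains exactly one vertex of every request in $F$. The earlier is then $F$ and the later is $\sigma(F)$, so $F\in\mathcal C$. The converse is immediate. □

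The next lemma is the main step. Brackets denote the truth value of a statement.

**Lemma 2** *The vectors $([F\cap B=\emptyset])_{F\in\mathcal F}$, for $B\subseteq P$ with $|B|\le4$, span $\mathbb R^{\mathcal F}$.*

*Proof* Let $\lambda$ be orthogonal to all of them. By inclusion and exclusion,
$$\sum_{F\supseteq X,\ F\cap Y=\emptyset}\lambda_F=0\qquad\text{for disjoint }X,Y\subseteq P\text{ with }|X|+|Y|\le4. \tag{3}$$
Call a fingerprint *pure* if it has a location contained in $P$ or in $D$, and *mixed* otherwise.

Suppose that $\lambda_F\ne0$ for some mixed $F$, and choose such an $F$ minimal under inclusion. Let $I$ be a maximal location of $F$, and let $Y$ be the set of requests of its neighbors. We claim that $I$ contains a pickup $i$ and a delivery $n+j$ such that either

(a) $n+j\prec i$, or

(b) $n+i\notin I$ and $j\notin I$.

Indeed, if (a) is impossible, then $I$ consists of an interval $F_1$ of pickups followed by an interval $\sigma(F_2)$ of deliveries. Since $F=F_1\cup F_2$ is mixed, it equals neither $F_1$ nor $F_2$. Any $i\in F_1\setminus F_2$ and $j\in F_2\setminus F_1$ then satisfy (b).

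Let $F'$ be a fingerprint that contains $X=\{i,j\}$ and avoids $Y$, and let $I'$ be any location of $F'$. Since $I'$ contains no neighbor of $I$, it lies before $I$, after $I$, or inside $I$. Request $i$ has no vertex before $I$, and request $j$ has none after $I$. Hence $I'\subseteq I$ and $F'\subseteq F$.

In both cases (a) and (b), a subinterval of $I$ that meets the requests $i$ and $j$ contains the vertices $i$ and $n+j$. As $I'$ was arbitrary, $F'$ is mixed. By minimality of $F$, equation (3) reduces to $\lambda_F=0$, a contradiction.

Thus $\lambda$ vanishes on mixed fingerprints. Suppose that $\lambda_F\neq0$ for some pure $F$, and choose such an $F$ maximal under inclusion. Let $X$ consist of the requests of $F$ with the first pickup, the last pickup, the first delivery and the last delivery. If $F'\supseteq X$ is pure, then $F'$ or $\sigma(F')$ is an interval, and so $F'\supseteq F$. Now (3) with $Y=\emptyset$ gives $\lambda_F=0$, again a contradiction.

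Finally, $X=Y=\emptyset$ gives $\lambda_\emptyset=0$. □

Extend $\prec$ by a first element $+0$ and a last element $0$, which belong to no request. Let $A^*$ be the set of pairs $(u,v)$ with $u\prec v$ such that no vertex strictly between them belongs to the request of $u$ or of $v$. The sweep of $B$, preceded by $+0$ and followed by $0$, is a path in $A^*$. Denote its characteristic vector by $w(B)$. This includes the case $B=\emptyset$.

**Lemma 3** *In $\mathbb R^{A^*}$, the flow conservation equations at $P\cup D$ and the equations (2) are linearly independent. Their solution space contains every $w(B)$ and is spanned by the vectors $w(B)$ with $|B|\le4$.*

*Proof* Each arc $(+0,i)$ or $(n+i,0)$ occurs in just one conservation equation, so these equations are independent. Let $W$ be their solution space. A vector $w$ lies in $W$ exactly when the same total flow, denoted by $w[\emptyset]$, passes over every gap between consecutive elements. For an interval $I$, let $w[I]$ be the total flow on arcs from before $I$ to after $I$.

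We claim that $w[\emptyset]$ and the numbers $w[I]$, for $I$ maximal, form a coordinate system on $W$. The arcs of $A^*$ that skip at least one vertex correspond bijectively to the maximal intervals, through the set of vertices skipped. The number $w[I]$ is the total flow on the arcs whose interval contains $I$. This is a unitriangular system, so arbitrary values $w[I]$ determine the flows on these arcs uniquely. There remains one arc for each gap, and its flow is then determined by $w[\emptyset]$. This proves the claim.

The flow into an interval $I$ and the flow out of it both equal $w[\emptyset]-w[I]$. On $W$, equation (2) therefore says that $w[C]=w[\sigma(C)]$. By Lemma 1 these equations identify disjoint pairs of coordinates. So they are independent, and they leave one coordinate for each $F\in\mathcal F$.

Finally, $w(B)[\emptyset]=1$ and $w(B)[I]=[r(I)\cap B=\emptyset]$. Hence $w(B)$ satisfies (2), and Lemma 2 gives the spanning statement. □

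Applying Lemma 3 to the instance formed by the requests of $B$ gives the following.

**Corollary 1** *For every $B\subseteq P$, the vector $y(B)$ is a linear combination of the vectors $y(B')$ with $B'\subseteq B$ and $|B'|\le4$.*

## 4 Polyhedral analysis

### 4.1 Description of the cases studied

Let $\kappa$ be the least integer such that every queue can be divided into at most $\kappa$ sets, each of total load at most $Q$. We consider instances that satisfy at least one of two conditions.

- **(A1)** Every queue consists of one request. The number $m\ge1$ is arbitrary.
- **(A2)** $m\ge\kappa+2$.

Under (A1) the boarding constraint is void, so sweeps of disjoint admissible sets may follow each other on a route in any order.

Under (A2), any one or two routes with disjoint requests can be *completed* to a solution by at most $\kappa$ further routes. To do so, divide what remains of each queue into at most $\kappa$ admissible sets, and let the $k$th further route sweep the $k$th set of each queue in turn.

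In both cases every admissible sweep occurs in a solution. The set $A_2$ consists of the $gn$ arcs from $T$ to $P$, the $n$ arcs from $D$ to $0$, and $z=|(D,P)|$ further arcs. Under (A1), $z=n(n-1)$. If $Q=\infty$, then $z$ is the number of ordered pairs of requests in different queues.

By *down-peak* we mean that requests $1,\dots,n$ start on strictly decreasing floors and end at a common lower floor. Then (A1) holds, and $1\prec\dots\prec n\prec 2n\prec\dots\prec n+1$.

A solution is *solo* if each of its blocks is a single request. Under (A1) with $m=1$, the solo solutions correspond to the Hamiltonian circuits of the complete digraph on the $n$ requests and a depot. For this case we use two results on the asymmetric traveling salesman polytope with $N$ nodes (Grötschel and Padberg 1985).

- **(T1)** For $N\ge3$, its affine hull is defined by the degree equations. Any one of them follows from the others.
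- **(T2)** For $N\ge5$ and $2\le|S|\le N-2$, the subtour elimination constraint of $S$ defines a facet.

### 4.2 Dimension of the EDP polytope

Put $\delta=1$ if $m=1$, and $\delta=0$ otherwise. Every solution satisfies the $3n+\delta$ equations
$$x(V,i)=x(i,V)=x(n+i,V)=1\quad(i\in P),\qquad x(T,P)=1\quad\text{if }m=1. \tag{4}$$
Let $L\subseteq\mathbb R^{A_1}$ be the span of the $O(n^4)$ vectors $y(B)$ with $B$ admissible and $|B|\le4$. Let $p$ be the number of pairs of requests in which one encloses the other, and let $q$ be the number of crossing pairs.

**Theorem 1** *Assume (A1) or (A2).*

*(a) For any loads and capacity, the equations (4) together with $ax=0$, for $a$ in a basis of $L^\perp\subseteq\mathbb R^{A_1}$, form a minimal equality system. Moreover,*
$$\dim P^x=z+\dim L+(g-2)n-\delta .$$

*(b) If every set of at most four requests is admissible, then (2) and (4) form a minimal equality system, and*
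$$\dim P^x=z+2p+3q-|\mathcal C|+(g-1)n-\delta . \tag{5}$$

*Proof* (a) By Corollary 1, $y(B)\in L$ for every block $B$. Hence the listed equations are valid. Let $ax=a_0$ be any equation satisfied by all solutions. We reduce it in two steps.

*Step 1: the coefficients on $A_2$ can be made zero.* If $m=1$, then (A1) holds, and this follows from (T1) applied to the solo solutions.

Let $m\ge2$. For each $j\in P$ there is a solution with at most $m-1$ routes, one of which starts at $j$. Under (A1) take a single route. Under (A2) complete the route that serves only $j$. Routes may be assigned to elevators freely, so for any two origins we can move this route from the first to an unused elevator at the second. Hence $a_{oj}$ has the same value $\beta_j$ for all $o\in T$.

Next let $(n+i,j)\in A$. Some feasible route traverses this arc empty. If $i$ and $j$ are in different queues, take the route through $i,n+i,j,n+j$. If they are in the same queue, then $j\prec n+i$, so by (R1) any route that uses the arc will do.

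Extend this route to a solution with at most $m-1$ routes, by continuing it under (A1) and by completion under (A2). Cut it at the arc and give the second part to an unused elevator. Comparing the two solutions gives
$$a_{n+i,j}=a_{n+i,0}+\beta_j .$$
Now subtract $\beta_j$ times $x(V,j)=1$ and $a_{n+i,0}$ times $x(n+i,V)=1$, for all $i$ and $j$. This makes $a$ zero on $A_2$.

*Step 2: the remainder can be brought into $L^\perp$.* The equations $x(i,V)=1$ involve only inner arcs. Use them to make $a(\{i\})=a_{i,n+i}=0$ for all $i$.

Let $B$ be admissible, $|B|\ge2$, and $i\in B$. There are two solutions whose sweeps agree, except that the sweep of $B$ in one is replaced by those of $B\setminus\{i\}$ and $\{i\}$ in the other. Under (A1) put all the sweeps on one route. Under (A2) give the named sweeps their own routes and use the same completion in both solutions. Thus $a(B)=a(B\setminus\{i\})$. By induction $a(B)=0$ for all admissible $B$. So $a\in L^\perp$ and $a_0=0$.

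It remains to prove independence. Consider a vanishing combination of the left-hand sides. The arcs $(n+i,0)$ show that the equations $x(n+i,V)=1$ have multiplier zero. If $m\ge2$, the arcs $(o,j)$ show the same for $x(V,j)=1$. If $m=1$, the arcs $(n+i,j)$ show it, and the arcs $(o,j)$ then show it for $x(T,P)=1$. Evaluating what remains at $y(\{i\})\in L$ shows it for $x(i,V)=1$. Only the basis of $L^\perp$ is left, so all multipliers vanish. Consequently
$$\dim P^x=(|A_1|+gn+n+z)-(3n+\delta)-(|A_1|-\dim L),$$
as claimed.

(b) Every inner arc $(u,v)$ of $A^*$ lies on the sweep of $\{r(u),r(v)\}$, so $A_1$ is now the set of all inner arcs of $A^*$. Besides the $n$ arcs $(i,n+i)$, there are two for each enclosing pair and three for each crossing pair. Hence $|A_1|=n+2p+3q$.

Let $a\in L^\perp$, extended by zero to $A^*$. By Lemma 3 it is a combination of the conservation equations and the equations (2). Its zero coefficients on $(+0,i)$ and $(n+i,0)$ force all multipliers of the conservation equations to vanish. Thus the independent equations (2) give a basis of $L^\perp$, and $\dim L=n+2p+3q-|\mathcal C|$. Part (a) yields (5). □

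**Example 2** In down-peak, for $B=\{i_1<\dots<i_k\}$,
$$y(B)=y(\{i_k\})+\sum_{l=1}^{k-1}\bigl(y(\{i_l,i_{l+1}\})-y(\{i_{l+1}\})\bigr). \tag{6}$$
The vectors of the singletons and of the admissible pairs are independent, so they form a basis of $L$. For any loads, capacity and number of elevators we obtain
$$\dim P^x=n(n-1)+|\{(i,j)\mid i<j,\ \omega_i+\omega_j\le Q\}|+(g-1)n-\delta .$$
For $Q=\infty$, $m=n$ and $g=1$, formula (1) turns this into the value $(3n^2+n+4)/2$ of Ruokokoski et al. (2015).

**Remark 1** The constant four in (b) cannot be replaced by three. Take four unit loads from floors $1,2,3,4$ to floors $7,5,8,6$. Here $p=q=3$ and $|\mathcal C|=4$, so (5) requires $\dim L=15$. With $Q=3$ there are only 14 nonempty admissible sets.

Nor can $\kappa+2$ be replaced by $\kappa+1$. Take three requests from floor 1 to floors $2,3,4$, with $Q=\infty$, $g=1$ and $m=2$. Then $\kappa=1$, $z=p=0$, $q=3$ and $|\mathcal C|=5$, so (5) gives 4. There are only four solutions, so the dimension is at most 3.

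### 4.3 Facets of the EDP polytope

Throughout this subsection we assume (A1) and fix $S\subseteq P$ with $|S|\ge2$. If $m=1$, we also assume that $n\ge4$ and $S\ne P$. Put
$$\xi(x)=x(T\cup\sigma(P\setminus S),S).$$
Solo solutions satisfy $\xi(x)\ge1$, which is the subtour elimination constraint of $S$. Equality holds when the requests of $S$ are served consecutively on one route. Under our assumptions some solo solution has $\xi(x)=2$.

An *$S$-facet* is a facet of $P^x$ whose solo solutions are exactly those with $\xi(x)=1$. These are the facets that lift the constraint.

Let $\mathcal H$ be the space of vectors $h\in\mathbb R^{A_1}$ with $h_{i,n+i}=0$ for all $i$. Two vectors are identified if they have the same value $h(B)$ on every block $B$.

**Lemma 4** *Up to a combination of the equations (4), every equation satisfied by all solo solutions with $\xi(x)=1$ has the form $\lambda\xi(x)+hx=\lambda$, with $h\in\mathcal H$.*

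*Proof* Let the equation be $ax=a_0$. It suffices to make the restriction of $a$ to $A_2$ a multiple $\lambda\xi$. The equations $x(i,V)=1$ then remove the coefficients $a_{i,n+i}$, and evaluation at one of the solutions gives $a_0=\lambda$. For $m=1$ the required reduction follows from (T1) and (T2).

Let $m\ge2$. A single solo route that serves all requests, with those of $S$ consecutive, can start at any $j$. It can also be chosen to contain any given arc $(n+i,j)$ with $i,j$ not both in $S$. Moving the route to another origin, or cutting it at that arc, preserves $\xi(x)=1$. As in Step 1 above, we can therefore make $a$ zero on $A_2\setminus(\sigma(S),S)$.

Now every linear ordering of $S$ has the same total weight $\mu$ on its arcs $(n+i,j)$. Deleting any one arc from a cyclic ordering of $S$ leaves weight $\mu$. So every arc of $(\sigma(S),S)$ has weight $\mu/(|S|-1)$. Subtract this multiple of $x(V,j)=1$ for all $j\in S$. □

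We call $S$ *closed* if two conditions hold.

- **(C1)** No request in $S$ crosses a request outside $S$.
- **(C2)** There are no $i\in P\setminus S$, $j\in S$ and $k\in P$ with $k\prec n+i\prec j\prec n+k$.

In down-peak every set is closed.

Let $S$ be closed. In a block, list by pickup the requests that no other request of the block encloses. The list starts with the request picked up first and ends with the request delivered last. Consecutive members cross, because the car is never empty. By (C1), the first and the last are both in $S$ or both outside $S$. In the former case we speak of an *$S$-block*.

By (C2), the arcs counted by $\xi$ are always traversed empty. Hence $\xi(x)$ is the number of maximal runs of consecutive $S$-blocks on the routes of $x$.

A *cover* is a partition of $P$ into blocks none of which is an $S$-block. Define the pointed polyhedron
$$H_S=\Bigl\{h\in\mathcal H\Bigm| h(B)\ge0\text{ for all blocks }B,\ \ \sum_{B\in\mathcal P}h(B)\ge1\text{ for all covers }\mathcal P\Bigr\}.$$

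**Theorem 2** *Let $S$ be closed. For $h\in\mathcal H$, the inequality*
$$\xi(x)+hx\ge1 \tag{7}$$
*is valid if and only if $h\in H_S$. It defines a facet if and only if $h$ is a vertex of $H_S$. The facets so obtained are exactly the $S$-facets.*

*Proof* The blocks of a solution with $\xi(x)=0$ form a cover, so $h\in H_S$ implies validity. Conversely, every cover gives a solution with $\xi(x)=0$. Also, for a block $B$, let $x^B$ be a single route consisting of $B$ and singleton blocks, with all $S$-blocks consecutive. Then $\xi(x^B)\le1$ and $hx^B=h(B)$. Thus validity implies $h\in H_S$.

Let $h\in H_S$, and let $\Phi$ be the face defined by (7). Its solo solutions are those with $\xi(x)=1$, so it is nonempty and proper. By Lemma 4, every equation valid on $\Phi$ reduces, by means of (4) and $\xi(x)+hx=1$, to $h'x=0$ with $h'\in\mathcal H$.

If $h'\ne0$, the equation $h'x=0$ is not a combination of $\xi(x)+hx=1$ and equations of $P^x$. Indeed, a solo solution with $\xi(x)=2$ would force the multiplier of the former to be zero, whereas $h'x^B\ne0$ for some $B$. Therefore $\Phi$ is a facet exactly when no nonzero $h'\in\mathcal H$ vanishes on it.

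A solution in $\Phi$ either has $h(B)=0$ for all its blocks, or its blocks form a cover of $h$-value 1. Every such cover occurs in $\Phi$, and $x^B\in\Phi$ whenever $h(B)=0$. So $h'$ vanishes on $\Phi$ if and only if it annihilates the left-hand side of every constraint of $H_S$ that is tight at $h$. This forces $h'=0$ exactly when $h$ is a vertex.

Finally, by Lemma 4 every $S$-facet is defined by an inequality $\lambda\xi(x)+hx\ge\lambda$. A solo solution with $\xi(x)=2$ satisfies it strictly. Hence $\lambda>0$, and scaling gives (7). □

**Corollary 2** *Let $S$ be closed, and let $s$ be its first pickup in $\prec$.*

*(a) If there is no cover, then $\xi(x)\ge1$ defines the only $S$-facet.*

*(b) Suppose that there are four requests $k$ such that $k$ encloses every member of $S$ and $S\cup\{k\}$ is admissible. Then $\xi(x)+x(P,s)\ge1$ defines an $S$-facet.*

*Proof* In (a), $H_S$ is a pointed cone, and its only vertex is $0$.

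For (b), let $hx=x(P,s)$. In a cover $s$ is not first in its block, so it is entered loaded from an earlier vertex. By (C2) and the choice of $s$, that vertex is a pickup. Thus $h$ has value 1 on every cover, and $h\in H_S$.

Let $h'\in\mathcal H$ vanish on all covers and on all blocks of $h$-value 0. Consider a block $B$ with $|B|\le4$ and $h(B)=1$. It contains $s$ and starts before $s$, so it is not an $S$-block. One of the four requests, say $k$, is not in $B$. The blocks $B$ and $\{k\}\cup(S\setminus B)$, together with singletons, form a cover in which only $B$ has nonzero $h$-value. Hence $h'(B)=0$. By Corollary 1, $h'=0$, so $h$ is a vertex. □

We now turn to down-peak. By (6), every $h\in\mathcal H$ has a unique representative supported on the arcs $(i,j)$ between pickups. In these coordinates the block constraints of $H_S$ say that $h\ge0$. Thus $h\in H_S$ is a vertex exactly when no nonzero vector supported on the support of $h$ vanishes on all covers of $h$-value 1.

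**Corollary 3** *Consider down-peak with any loads and capacity. For $s\in S$, let $O_s$ be the set of pickups $i$ such that the arc $(i,s)$ occurs in a cover. Then $\xi(x)+x(O_s,s)\ge1$ defines an $S$-facet.*

*Proof* Every cover uses exactly one arc of $(O_s,s)$, and each of these arcs is used by some cover. The vertex criterion applies. □

For unlimited capacity we can find all the vertices. Suppose that $1\notin S$. Let $\ell$ be the largest integer with $\{2,\dots,\ell\}\subseteq S$, where $\ell=1$ if $2\notin S$. Put
$$S'=\{j\in S\mid j>\ell\},\qquad R=\{\ell,\dots,n\}.$$
Subscripts such as $J_{\le a}$ and $K_{<a}$ restrict a set to the indicated range. For $b\in S'$, let $\nu(b)=b-\ell-|S'_{\le b}|$. Since $\ell+1\notin S$, we have $\nu(b)\ge1$.

For $J\subseteq S'$ and $K\subseteq R$, put
$$d=|J|-|K|,\qquad \Delta(a)=|J_{\le a}|-|K_{<a}|.$$
Call the pair $(J,K)$ *regular* if $d\ge1$ and

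(i) either $|J|=1$, or $K\ne\emptyset$, $\min K<\min J$ and $\max K<\max J$;

(ii) $\Delta(a)<d$ for $\ell\le a<\max J$;

(iii) $\Delta(a)<\Delta(b)+\nu(b)$ for $b\in S'\setminus J$ and $\ell\le a<b$.

**Theorem 3** *Consider down-peak with $Q=\infty$. If $1\in S$, then $\xi(x)\ge1$ defines the only $S$-facet. If $1\notin S$, then the $S$-facets are exactly those defined by*
$$\xi(x)+x_{j-1,j}\ge1,\qquad 2\le j\le\ell, \tag{8}$$
$$d\,\xi(x)+x(R\setminus K,J)\ge d,\qquad (J,K)\text{ regular}. \tag{9}$$

*Proof* Request 1 is always first in its block. If $1\in S$, there is no cover, and Corollary 2(a) applies. Let $1\notin S$.

The pickup-to-pickup arcs of a cover form a set of arcs $(i,j)$, $i<j$, with distinct tails and distinct heads, in which every $j\in S$ is a head. Conversely, every such set comes from a cover. Since $h\ge0$, only the sets with all heads in $S$ are needed to describe $H_S$. Each of them consists of the forced arcs $(j-1,j)$, $2\le j\le\ell$, and a matching of the heads $S'$ into the tails $R$. Below, "matching" refers to one of this kind. One exists, namely $\{(j-1,j)\mid j\in S'\}$.

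*1) Candidates.* We use the blocking argument of Fulkerson (1970). Given arc capacities $u\ge0$, form a network with unit arcs from a source to the heads $S'$, arcs of capacity $u_{ij}$ from head $j$ to tail $i$, and unit arcs from the tails $R$ to a sink. By the max-flow min-cut theorem and the integrality of the bipartite matching polytope, $u$ dominates a convex combination of matchings if and only if
$$u(R\setminus K,J)\ge|J|-|K|\qquad\text{for all }J\subseteq S',\ K\subseteq R .$$
The forced arcs add the conditions $u_{j-1,j}\ge1$.

For $h\in H_S$, the inequality $hu\ge1$ holds for all $u\ge0$ that satisfy these conditions. By Farkas' lemma, $h$ dominates a convex combination of the unit vectors of the forced arcs and the vectors $\chi^E/d$, where $E=(R\setminus K,J)$, $d\ge1$, and $\chi^E$ is the characteristic vector of $E$. All these vectors lie in $H_S$, so every vertex is among them.

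The unit vectors are clearly vertices, and they give (8). Now fix $(J,K)$ with $d\ge1$. A matching is *tight*, that is, it has exactly $d$ arcs in $E$, if and only if it matches every tail of $K$ into $J$. We show that $\chi^E/d$ is a vertex exactly when $(J,K)$ is regular.

*2) Necessity.* Suppose that $\chi^E/d$ is a vertex. Then every arc of $E$ lies in a tight matching. Put $i^*=\min(R\setminus K)$ and $j^*=\max J$. Since $E\ne\emptyset$, it contains $(i^*,j^*)$. Let $M$ be a tight matching through this arc. Its existence shows that all members of $K$ are smaller than $j^*$.

For $\ell\le a<j^*$, at least $\Delta(a)$ heads of $J_{\le a}$ are matched in $M$ by arcs of $E$, and $j^*$ is one more. This gives (ii).

Let also $b\in S'\setminus J$ with $a<b$. The $b-\ell-|K_{<b}|$ tails in $(R\setminus K)_{<b}$ include the partners of all heads in $(S'\setminus J)_{\le b}$. This set of tails is thus nonempty and contains $i^*$. It also contains at least $\Delta(a)$ partners of heads in $J_{\le a}$. Hence
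$$|S'_{\le b}|-|J_{\le b}|+1+\Delta(a)\le b-\ell-|K_{<b}|,$$
which is (iii). If instead $j^*\le a<b$, then $\Delta(a)=\Delta(b)=d$, and (iii) follows from $\nu(b)\ge1$.

Finally, suppose that $|J|\ge2$ and that no member of $K$ is smaller than $\min J$. Then every tight matching has exactly one arc of $E$ into $\min J$. So $d\,x(R\setminus K,\min J)-x(R\setminus K,J)$ vanishes on all tight matchings. This form is supported on $E$ and is nonzero at $(i^*,j^*)$, which contradicts the vertex criterion. Thus (i) holds.

*3) Sufficiency.* Let $(J,K)$ be regular. Form a bipartite graph $\Gamma$ with tails $R$, whose heads are $S'$ and $|R|-|S'|\ge1$ dummy heads. Its edges are as follows.

- A head $j\in J$ is adjacent to $R_{<j}$.
- A head $j\in S'\setminus J$ is adjacent to $(R\setminus K)_{<j}$.
- A dummy head is adjacent to $R\setminus K$.

Deleting the dummy edges from a perfect matching of $\Gamma$ leaves a tight matching.

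We claim that every nonempty proper set $X$ of heads has more than $|X|$ neighbors. Let $a=\max(\{\ell\}\cup(X\cap J))$. All of $K_{<a}$ are neighbors of $X$, and $|X\cap J|\le\Delta(a)+|K_{<a}|$. There are three cases.

- *$X$ contains a dummy.* If $a=\max J$, then all of $R$ are neighbors by (i). Otherwise there are at least $|R|-|K|+|K_{<a}|$ neighbors, while $|X|\le|R|-|J|+\Delta(a)+|K_{<a}|$. The difference is at least $d-\Delta(a)$, which is positive by (ii).
- *$X$ contains no dummy, and $b=\max X\in J$.* There are $b-\ell=|S'_{\le b}|+\nu(b)>|X|$ neighbors.
- *$X$ contains no dummy, and $b=\max X\notin J$.* There are at least $|K_{<a}|+b-\ell-|K_{<b}|$ neighbors, while $|X|\le\Delta(a)+|K_{<a}|+|S'_{\le b}|-|J_{\le b}|$. The difference is at least $\nu(b)+\Delta(b)-\Delta(a)$, which is positive by (iii).

By the claim, Hall's condition still holds after the two ends of any edge are deleted. So every edge lies in a perfect matching, and the average of all perfect matchings is positive on every edge. The perfect matching polytope of a bipartite graph is defined by nonnegativity and the degree equations. Its affine hull is therefore defined here by the degree equations alone.

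Let $h'$ be supported on $E$ and vanish on all tight matchings. Then there are numbers $\alpha_i$ for the tails and $\beta_j$ for the heads such that $h'_{ij}=\alpha_i-\beta_j$ on every edge of $\Gamma$. These numbers are constant on each component of $\Gamma-E$.

There are two such components. The tails $K$ and the heads $J$ are connected by (i). The tails $R\setminus K$ are connected through a dummy, and each head outside $J$ is adjacent to one of them. Every edge of $E$ joins a tail of the second component to a head of the first, so $h'$ is constant on $E$. A tight matching has $d\ge1$ arcs in $E$, so the constant is zero. Hence $\chi^E/d$ is a vertex.

Theorem 2 now completes the proof. □

**Example 3** Let $n\ge4$, $S=J=\{3,\dots,n\}$ and $K=\{1\}$. This pair is regular and gives the facet
$$(n-3)\,\xi(x)+\sum_{2\le i<j\le n}x_{ij}\ge n-3 .$$

**Remark 2** Let $s=\min S$. By the in-degree equations, the lifted $\sigma$-inequality in Theorem 8 of Ruokokoski et al. (2015) is equivalent to
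$$\xi(x)+x(P,s)+x(\{i\in P\setminus S\mid i>s\},S)\ge1 .$$
If $S$ consists of consecutive integers, the last term is empty. The inequality is then $\xi(x)\ge1$ for $s=1$, (8) with $j=2$ for $s=2$, and (9) with $J=\{s\}$, $K=\emptyset$ for $s\ge3$. Theorem 3 thus recovers these facets without the restrictions $m=n$ and $n\notin S$.

If $S$ has a gap, the last term is not empty, and the inequality remains valid without it. By Theorem 2 it is then not facet defining. The earlier theorem must therefore be read as a statement about consecutive sets, of which there are $O(n^2)$. Corollary 3 gives a facet for every $S$ considered here.

The inequalities $\xi(x)+x(P,s)\ge1$ are analogues of the subtour constraints for tours with optional vertices (Balas 1989).

## 5 Concluding remarks and further research

For idle elevators without fixed requests or time windows, and under (A1) or (A2), we determined the affine hull of the EDP polytope for every traffic pattern and capacity. All linear relations among sweeps are decided by sets of at most four requests. When those sets fit in a car, the common interval equalities and the degree equations are all that is needed. For uncapacitated down-peak traffic we found every facet that lifts the subtour elimination constraint of a set of requests, assuming $n\ge4$ in the case of one elevator.

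Three questions remain open. The first is the dimension when requests share queues and $m\le\kappa+1$, where Remark 1 shows that further equations can appear. The second is the description of the $S$-facets for sets that are not closed. The third is the effect of fixed requests and finite time windows.
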